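\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{supplemma}{Lemma}
\renewcommand{\thesupplemma}{S\arabic{supplemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\title{\textbf{Minimax faithful estimation of multiple structural changes
when their number is misspecified}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm asked for $K$ changepoints is called faithful if its output approaches a subset of the $K_0$ true changepoints when $K\le K_0$, and a superset when $K\ge K_0$. Chakrabarty, Chakraborty and De proved this property, without a rate, for an algorithm based on the maximum mean discrepancy (MMD), with fixed distributions and breakfractions. We determine how accurate a faithful algorithm can be. For any bounded kernel we construct one ordered list whose first $K$ entries attain the finite-sample minimax error, up to a constant factor, for all $K$ simultaneously. The number of changes may grow, the jumps may vanish, and the segments may have logarithmic length. For jumps of MMD size $\kappa$, confidence $1-\alpha$ and $\ell_K=\log(K/\alpha)$, the minimax error has order $\ell_K/\kappa+\ell_K^2/(\kappa^2\ell_{K_0})$ under underspecification and $K_0\ell_{K_0}/(K\kappa^2)$ under overspecification. Both can be far below the optimal rate for $K=K_0$, and even below the single changepoint rate $\kappa^{-2}$. For many weak changes we also find the exact constant, which traces a semicircle as $K$ increases to $K_0$.
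\end{abstract}

\section{Introduction}\label{sec:intro}
Offline changepoint analysis divides an ordered sample into stretches on which the distribution is constant. The analyst often decides how many changes to report, because of prior knowledge or because only so many can be examined. This number $K$ is seldom the true number $K_0$. It is therefore useful to know what can be guaranteed for every $K$.

For functional and other non-Euclidean data, kernels turn a change in distribution into a change in the mean of a Hilbert space valued sequence. For the kernel least squares method of \citet{ACH}, \citet{GA} bound the localization error by a multiple of $K_0\kappa^{-2}\log(n/\alpha)$ with probability $1-\alpha$, where $n$ is the sample size and $\kappa$ the smallest jump. \citet{MJ} use the energy distance, \citet{KDW} give a multiscale method for functional time series, and \citet{Song} surveys the area. For scalar sub-Gaussian means the optimal Hausdorff error is of order $\kappa^{-2}\log(K_0+1)$ \citep{VFLR,CK}. These localization rates concern estimators that aim at one estimate for each detectable change.

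Less is known when $K\ne K_0$. \citet{Bai} showed that fitting one break to a series with several is consistent for one of them. \citet{KR} construct a list whose first $K_0$ entries are consistent, and \citet{LSRT} bound the distance from the true changepoints to a possibly larger estimated set. Recent procedures control the fraction of reported intervals that contain no change \citep{DW,WBRC}.

The closest work is that of \citet{CCD}, who introduced faithfulness. Their Theorem 5.2 concerns DESC-S, a greedy MMD binary segmentation stopped after $K$ splits. It assumes that $K_0$, the distributions and the breakfractions do not depend on $n$. It states that, almost surely, every estimate is within $o(n)$ of a true changepoint if $K\le K_0$, and every true changepoint is within $o(n)$ of an estimate if $K\ge K_0$.

We replace $o(n)$ by the best possible bound for each $K$, under much weaker conditions. Our contributions are as follows.
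\begin{enumerate}
\item We construct a list whose initial segments are faithful, with finite-sample error bounds that hold for all $K$ on one event (Theorem~\ref{thm:main}). The list is computed without knowing $K_0$, the jumps or the spacings.
\item We show that underspecification can be exploited. At a fixed confidence level, the first entry is within $O(\kappa^{-1}+\kappa^{-2}/\log(K_0+1))$ of a true changepoint. No estimator of a prescribed changepoint can beat the order $\kappa^{-2}$. The gain comes from letting the data decide which changepoint to report.
\item Under overspecification the error decreases like $K_0/K$, until the output contains every changepoint exactly.
\item We prove matching lower bounds for every $K$ and every bounded kernel (Theorem~\ref{thm:rate}).
\item For many weak changes, the minimax error is $\{\frac12(1\mp\sqrt{1-a^2})+o(1)\}\kappa^{-2}\log K_0$ (Theorem~\ref{thm:circle}). The minus sign applies when $K_0^a$ changes are reported, and the plus sign when $K$ misses $K_0$ by $K_0^a$.
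\end{enumerate}
At $K=K_0$ our rate is the known one. To our knowledge, the dependence of the minimax error on $K$ has not been determined before, even for scalar data. Our results concern a new algorithm, because DESC-S is inconsistent under our conditions (Remark~\ref{rem:desc}).

Several ideas are borrowed. Under- and overspecification resemble the erasure and list decoding of \citet{Forney} and the reject option of \citet{Chow}. Estimating by the midpoint of a confidence set is familiar from large deviation efficiency \citep{PS}. Our preliminary step uses order-preserving sample splitting \citep{ZWL} and the narrowest-first principle \citep{BCF,PCV}.

Section~\ref{sec:oracle} sets up the model and explains the semicircle. Section~\ref{sec:amoc} develops two tools for a single changepoint, and Section~\ref{sec:pilot} reduces the general problem to that case. Section~\ref{sec:main} gives the algorithm and the main theorem, Section~\ref{sec:minimax} establishes optimality, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Material.

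\section{An Oracle Analysis of Misspecification}\label{sec:oracle}
Let $k$ be a bounded measurable positive semi-definite kernel with a separable reproducing kernel Hilbert space and feature map $\phi(z)=k(z,\cdot)$. Gaussian and Laplace kernels on a separable Hilbert space are examples. We rescale $k$ so that
\begin{equation}\label{eq:diam}
\sup_{z,z'}\|\phi(z)-\phi(z')\|=1 .
\end{equation}
The observations $Z_1,\dots,Z_n$ are independent. There are integers $0=\tau_0<\tau_1<\dots<\tau_{K_0+1}=n$, with $K_0\ge1$, such that $Z_i\sim F_j$ for $\tau_{j-1}<i\le\tau_j$. Put $\mu_j=\int\phi\,dF_j$ and, for $1\le j\le K_0$,
\[
\kappa_j=\mathrm{MMD}(F_j,F_{j+1})=\|\mu_{j+1}-\mu_j\|\in(0,1],\qquad
\Delta_j=\min(\tau_j-\tau_{j-1},\,\tau_{j+1}-\tau_j).
\]
Let $\kappa>0$ and the positive integer $\Delta$ be lower bounds for the $\kappa_j$ and the $\Delta_j$. For a characteristic kernel, $\kappa_j>0$ just means $F_j\ne F_{j+1}$.

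The \emph{matching error} of a set of $K$ integers is the least $r$ for which $\min(K,K_0)$ of its elements can be paired with distinct true changepoints, each pair being at distance at most $r$. After division by $n$, it bounds each of the three losses in Theorem 5.2 of \citet{CCD}. Distinctness prevents an algorithm from spending all its estimates on one change.

Suppose an oracle supplies $e=(\mu_{j+1}-\mu_j)/\kappa_j$. By \eqref{eq:diam}, the function $f(z)=\langle\phi(z),e\rangle-\inf_{z'}\langle\phi(z'),e\rangle$ takes values in $[0,1]$. Tossing a coin with success probability $f(Z_i)$ gives a Bernoulli sequence whose parameter jumps by exactly $\kappa_j$ at $\tau_j$. The hardest such jump is the one centred at $1/2$.

The following calculation is heuristic and is not used in the proofs. Let all jumps equal a small $\kappa$. At distance $x\kappa^{-2}\log K_0$ on either side of a changepoint, the drop in log-likelihood is roughly normal with mean $2x\log K_0$ and variance $4x\log K_0$. So both drops are near $y\log K_0$ for about $K_0^{1-(y-2x)^2/(4x)}$ changepoints. An interval of that radius misses each of them with posterior probability about $K_0^{-y}$. This group therefore produces a miss when $1-(y-2x)^2/(4x)>y$, that is, when
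\[
(2x-1)^2+y^2<1 .
\]
An algorithm that reports only $K_0^a$ changepoints, or may omit $K_0^a$ of them, should keep those with the largest $y$. In both cases the critical level is $y=a$, which gives $x=(1\mp\sqrt{1-a^2})/2$.

\medskip\noindent\textbf{Constants.} Fix $\alpha\in(0,1/4]$ and write $\ell_K=\log(K/\alpha)$. Fix $\eps\in(0,\eps_0]$, where $\eps_0$ is a small absolute constant. Then choose $A$ sufficiently large given $\eps$, and $A_1$ sufficiently large given $\eps$ and $A$. The letter $C$ denotes constants depending only on these choices. Constants in $O(\cdot)$ terms involving $\eps$ are absolute.

\section{Changepoint Localization: Single Changepoint Setup}\label{sec:amoc}
In this section the data are Bernoulli variables with approximately known parameters.

\begin{assumption}\label{ass:local}
The variables $B_u$, $-3H<u\le3H$, are independent Bernoulli, with parameter $p$ for $u\le\sigma$ and $q$ for $u>\sigma$, where $|\sigma|\le H$. Known numbers $m\in[\eps,1-\eps]$ and $\delta\in(0,\eps^3]$ satisfy
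$|p-(m-\delta/2)|\le\eps^2\delta$ and $|q-(m+\delta/2)|\le\eps^2\delta$.
\end{assumption}

Put $v=m(1-m)$, $I=\delta^2/v\ge4\delta^2$ and $X_u=(\delta/v)(B_u-m)$. Our first tool recognizes the rare samples in which the change is unusually sharp. Given $A\le T\le L$, define
\begin{equation}\label{eq:rg}
\psi=2\big(L-\sqrt{L^2-T^2}\big),\quad
r=\Big\lceil\frac{(1+20\eps)\psi}{I}+\frac{T}{\eps^3\delta}\Big\rceil,\quad
g=\Big\lceil\max\Big(\frac1\delta,\frac1{IL}\Big)\Big\rceil .
\end{equation}
Note that $T^2/L\le\psi\le2T^2/L$. A point $t\in g\mathbb Z\cap[-H,H]$ is \emph{$(T,L)$-certified} if, for every integer $h\in[r,2H]$,
\begin{equation}\label{eq:cert}
\min\Big\{\sum_{u=t+1}^{t+h}X_u,\ -\!\!\sum_{u=t-h+1}^{t}\!X_u\Big\}\ \ge\ b(h):=(1+\eps)\{T+2\log(h/g)\}+\eps Ih .
\end{equation}

\begin{lemma}\label{lem:cert}
Let $\mathcal C$ be the event that some point is certified, and $\mathcal W$ the event that some point at distance at least $r$ from $\sigma$ is certified. Under Assumption~\ref{ass:local},
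\[
\PP(\mathcal C)\ge e^{-5/\eps}e^{T-L}\qquad\text{and}\qquad \PP(\mathcal W)\le e^{5/\eps}e^{-T}\,\PP(\mathcal C).
\]
\end{lemma}

The second bound is relative to $\PP(\mathcal C)$, which may be far smaller than $e^{-T}$. We can thus search many independent samples for a certificate without paying a union bound.

Our second tool is a confidence interval. Given $\ell\ge1$ with $H\ge7\ell/\delta^2$, let $\tilde\sigma$ maximize $\sum_{u\le t}(m-B_u)$ over $|t|\le H$. Put $d=\lceil\eps^2\ell/\delta^2\rceil$, and let $\Gamma$ consist of the multiples of $d$ within $4\ell/\delta^2$ of $\tilde\sigma$. For $t\in\Gamma$ define vectors $Y$ and $\theta_t$, indexed by those $s$ with $s,s+d\in\Gamma$, by
\[
Y(s)=\frac{2}{\sqrt d}\sum_{u=s+1}^{s+d}(B_u-m),\qquad
\theta_t(s)=\begin{cases}\delta\sqrt d,&s\ge t,\\-\delta\sqrt d,&s<t.\end{cases}
\]
Let $t_-$ and $t_+$ be the smallest and largest $t\in\Gamma$ with $\|Y-\theta_t\|\le\rho:=(1+3\eps)\sqrt{2\ell}$. If there is none, put $t_\pm=\tilde\sigma$. The \emph{half-width} of the interval is $w=(t_+-t_-)/2$.

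\begin{lemma}\label{lem:interval}
Let $c_\eps=2+\eps^{-7/\eps^2}$. Under Assumption~\ref{ass:local} there is an event $\mathcal G$, with $\PP(\mathcal G^c)\le c_\eps e^{-\ell}$, on which $t_--d\le\sigma\le t_++d$ and $w\le(1+3\eps)^2\ell/\delta^2$. Moreover, for every $a\in[0,1]$,
\[
\PP\Big(\mathcal G\cap\Big\{w>(1+3\eps)^2\,\frac{1+\sqrt{1-a^2}}{2}\,\frac{\ell}{\delta^2}\Big\}\Big)\le c_\eps e^{-(1-a-4\eps)\ell}.
\]
\end{lemma}

\section{Multiple Changepoint Detection: Unsupervised Pilot}\label{sec:pilot}
We return to the model of Section~\ref{sec:oracle} and impose one condition.

\begin{assumption}\label{ass:snr}
$\kappa_j^2\Delta_j\ge A_1\log\{n/(\alpha\Delta)\}$ for $j=1,\dots,K_0$.
\end{assumption}

For comparable spacings this is the order of the detection threshold for scalar Gaussian means \citep{VFLR}. Under this condition a small part of the sample can play the role of the oracle. Put $M=\lceil1/\eps\rceil$ and $\omega(h)=40\sqrt{h^{-1}\log\{n/(\alpha h)\}}$. We call $Z_M,Z_{2M},\dots$ the \emph{pilot} observations and the others the \emph{retained} observations.

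\medskip\noindent\textbf{Algorithm PILOT: Reduction to single changepoint problems}
\smallskip\hrule\smallskip
\noindent\textbf{Input}: The data, $\alpha$ and $\eps$.
\begin{enumerate}
\item Flag an interval $(t-h,t+h]$ of the pilot sequence if the averages of $\phi$ over its two halves are more than $2\omega(h)$ apart. Go through the flagged intervals by increasing length, keeping each one that is disjoint from those already kept. Multiply the centres of the kept intervals by $M$ to get $t_1<\dots<t_{\widehat K}$. Put $t_0=0$ and $t_{\widehat K+1}=n$.
\item Let $\widehat\mu_j$ be the average of $\phi$ over the pilot observations with times in the middle third of $(t_{j-1},t_j]$. Put $\widehat\kappa_j=\|\widehat\mu_{j+1}-\widehat\mu_j\|$, $e_j=(\widehat\mu_{j+1}-\widehat\mu_j)/\widehat\kappa_j$ and $\delta_j=\min\{(1-2\eps)\widehat\kappa_j,\eps^3\}$. Define
\[
f_j(x)=\eps+\frac{\delta_j}{\widehat\kappa_j}\Big\{\langle x,e_j\rangle-\inf_z\langle\phi(z),e_j\rangle\Big\},\qquad m_j=f_j\Big(\frac{\widehat\mu_j+\widehat\mu_{j+1}}2\Big).
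\]
\item For each $j\le\widehat K$, label the retained observations consecutively, giving label $0$ to the last one at or before time $t_j$. Put $H_j=\lfloor\min(t_j-t_{j-1},t_{j+1}-t_j)/10\rfloor$. \emph{Window} $j$ consists of the labels in $(-3H_j,3H_j]$. Replace each observation $Z$ in it by an independent coin toss with success probability $f_j(\phi(Z))\in[\eps,1-\eps]$.
\end{enumerate}
\textbf{Output}: $\widehat K$ Bernoulli sequences, with their parameters $(H_j,m_j,\delta_j)$.
\smallskip\hrule\medskip

\begin{lemma}\label{lem:pilot}
Under Assumption~\ref{ass:snr}, the following hold on an event of probability at least $1-\alpha/4$ determined by the pilot observations.

(a) $\widehat K=K_0$. Given the pilot observations, the Bernoulli sequences are independent. The $j$th satisfies Assumption~\ref{ass:local}, with $\sigma_j$ the label of the last retained observation at or before $\tau_j$.

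(b) $\delta_j\ge\min\{(1-3\eps)\kappa_j,\eps^3\}\ge\eps^3\kappa_j$ and $H_j\ge\Delta_j/11\ge7(\ell_{K_0}+A)/\delta_j^2$.

(c) The time of label $u$ in window $j$ is within $(1+2\eps)|u-\sigma_j|+1$ of $\tau_j$.
\end{lemma}

\section{Multiple Changepoint Detection: Supervised Scenario}\label{sec:main}
The list has three parts. It starts with certified points, continues with one estimate from each remaining window, and ends with additional points around these estimates. Labels are converted to times when they are listed.

\medskip\noindent\textbf{Algorithm RANK: Ordering changepoint estimates by accuracy}
\smallskip\hrule\smallskip
\noindent\textbf{Input}: The data, $\alpha$ and $\eps$.
\begin{enumerate}
\item Run Algorithm PILOT. With $\ell=\ell_{\widehat K}+A$, compute the confidence interval of Section~\ref{sec:amoc} and its half-width $w_j$ in each window $j$.
\item Put $L=(1-2\eps)\log\widehat K$ and $T_i=(1+\eps)(\ell_i+A)$. Let $i_*$ be the number of $i\ge1$ with $T_i\le L$. From left to right, form disjoint batches of $n_i=\lfloor\widehat K^{1-\eps}/i\rfloor$ windows, $i=1,\dots,i_*$. For each $i$ in turn, find the first window of batch $i$ that has a $(T_i,L)$-certified point, and list one such point.
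\item Go through all windows that have no entry yet, by increasing $w_j$. List the midpoint of each interval, rounded down.
\item Let $E_j$ be the set of integers within $3\ell/\delta_j^2$ of the entry of window $j$. Cycle repeatedly through all windows, by decreasing $w_j$. At each visit list $12$ further points of $E_j$, or all that remain. Each new point is chosen as far as possible from the points of $E_j$ already listed.
\item Append the remaining elements of $\{1,\dots,n-1\}$.
\end{enumerate}
\textbf{Output}: A list $\widehat\tau_1,\dots,\widehat\tau_{n-1}$. When $K$ changepoints are requested, report its first $K$ entries.
\smallskip\hrule\medskip

Ties are broken from the left. If a step cannot be carried out, or the result is not an ordering of $\{1,\dots,n-1\}$, the natural ordering is returned. Step 4 is the farthest-point rule of \citet{Gonzalez}. Define
\begin{equation}\label{eq:rate}
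\mathcal R_K(\kappa)=\begin{cases}
\dfrac{\ell_K}{\kappa}+\dfrac{\ell_K^2}{\kappa^2\,\ell_{K_0}},&K<K_0,\\[3mm]
\dfrac{K_0}{K}\,\dfrac{\ell_{K_0}}{\kappa^2},&K\ge K_0.
\end{cases}
\end{equation}
At $K=K_0$ the two expressions agree within a factor of two.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:snr}, with probability at least $1-\alpha$, we have $\widehat K=K_0$ and the following hold for all $K=1,\dots,n-1$ simultaneously.

(a) If $K\le K_0$, there are distinct $j_1,\dots,j_K$ with $|\widehat\tau_i-\tau_{j_i}|\le C\,\mathcal R_K(\kappa_{j_i})$ for all $i\le K$.

(b) If $K\ge K_0$, there are distinct $i_1,\dots,i_{K_0}\le K$ with $|\widehat\tau_{i_j}-\tau_j|\le C\,\mathcal R_K(\kappa_j)$ for all $j\le K_0$.
\end{theorem}

Because one event serves all $K$, the choice of $K$ may depend on the data. Taking $K=\widehat K$, or truncating $\widehat K$ to given bounds, covers the unsupervised and semi-supervised scenarios of \citet{CCD}. The Borel--Cantelli lemma gives the following almost sure version.

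\begin{corollary}\label{cor:as}
Let the model depend on $n$ in any way such that $\min_j\kappa_j^2\Delta_j/\log n\to\infty$. Take $\alpha=n^{-2}$ and $\kappa=\min_j\kappa_j$. Almost surely, for all large $n$ and all $K$, the first $K$ entries have matching error at most $C\kappa^{-2}\log n=o(n)$. They contain every true changepoint if $K\ge CK_0\kappa^{-2}\log n$.
\end{corollary}

With fixed distributions and breakfractions, the corollary gives all three conclusions of Theorem 5.2 of \citet{CCD} for Algorithm RANK, at rate $(\log n)/n$ and uniformly in $K$.

\begin{remark}\label{rem:desc}
DESC-S does not satisfy Corollary~\ref{cor:as}, owing to a familiar weakness of binary segmentation \citep{Fry}. Take fixed $F_1=F_3$ and $F_2$ with $\kappa_1>0$ and $\phi(Z_1)$ nondegenerate. Let $\tau_1=\lfloor n/2\rfloor$ and $\tau_2=\tau_1+\lfloor n^{1/3}\rfloor$, and write $S_t=\sum_{i\le t}\phi(Z_i)$. The first split of DESC-S maximizes $n\|S_t-tS_n/n\|^2/\{t(n-t)\}$, with a vanishing fraction of indices trimmed at each end. The short segment moves the partial sums by $o(\sqrt n)$, so the maximum over $[n/4,3n/4]$ is bounded in probability. The overall maximum diverges in probability, by Donsker's theorem for a one-dimensional projection and the law of the iterated logarithm. Hence for $K=1$ the error exceeds $n/5$ with probability tending to one.
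\end{remark}

\section{Multiple Changepoint Detection: Minimax Optimality}\label{sec:minimax}
Fix the kernel and $(n,K_0,\kappa,\Delta)$, and consider all models of Section~\ref{sec:oracle} with these parameters. The \emph{minimax error} $R_K^*$ is the least integer $r$ for which some estimator with $K$ points, possibly randomized, has matching error at most $r$ with probability at least $1-\alpha$ in every such model. The estimator may depend on $K,K_0,\kappa$ and $\Delta$.

\begin{theorem}\label{thm:rate}
Take $\eps=\eps_0$. There are absolute constants $c,\alpha_0>0$ such that, if $\alpha\le\alpha_0$, $\kappa\le1/4$, $n\ge4K_0\Delta$ and $\kappa^2\Delta\ge A_1\log\{n/(\alpha\Delta)\}$, then
\[
c\,\mathcal R_K(\kappa)-1\le R_K^*\le C\,\mathcal R_K(\kappa)\qquad\text{for all }K=1,\dots,n-1 .
\]
\end{theorem}

So every term of \eqref{eq:rate} is necessary. Requiring nested outputs and ignorance of $K_0,\kappa,\Delta$ together cost at most a constant factor. The next theorem makes the calculation of Section~\ref{sec:oracle} rigorous.

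\begin{theorem}\label{thm:circle}
Fix $\alpha\in(0,1/4]$. Let $K_0\to\infty$, $\kappa\to0$, $n\ge4K_0\Delta$ and $\kappa^2\Delta/\log(n/\Delta)\to\infty$.

(a) If $K\le K_0/2$ and $\log K/\log K_0\to a$, then
\[
\frac{\kappa^2R_K^*}{\log K_0}\to\frac{1-\sqrt{1-a^2}}2 .
\]

(b) If $|K-K_0|\le K_0/2$ and $\log(1+|K-K_0|)/\log K_0\to a$, then
\[
\frac{\kappa^2R_K^*}{\log K_0}\to\frac{1+\sqrt{1-a^2}}2 .
\]

(c) If $K/K_0\to\nu\in(1,\infty)$ and $\nu$ is not an integer, then $\kappa^2R_K^*/\log K_0\to1/(2\lfloor\nu\rfloor)$.

\noindent Algorithm RANK attains the constants in (a) and (b) up to an additive $O(\sqrt\eps)$.
\end{theorem}

For example, omitting one percent of the changepoints asymptotically halves the minimax error, and so does reporting one percent too many. Omitting ninety-nine percent gains nothing more.

\section{Concluding Remarks}\label{sec:end}
Faithfulness says that a wrong value of $K$ does no harm. Our results show that it can improve the accuracy of what is reported, and they measure the improvement for every $K$.

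The algorithm is designed to establish these limits. It is randomized, the constants $A$ and $A_1$ are large, and we have not studied it numerically. The infimum in $f_j$ matters only for the exact constants. For the rates one may replace it by $\langle\phi(z_0),e_j\rangle-1$, for any fixed $z_0$, and halve $\delta_j$.

We have assumed independent observations and that every change is detectable. The weakest signal condition for a given $K<K_0$ remains open, as does the constant in Theorem~\ref{thm:circle}(c) at integers $\nu\ge2$. Our upper bound in (c) uses outputs that are not nested in $K$.

\section*{Supplementary Material: Proofs of Mathematical Results}
We use the bounded differences inequality, Hoeffding's lemma and inequality \citep{BLM}, and three standard facts.

\begin{itemize}
\item[(F1)] Let $S_h$ be the partial sums of independent centred variables, each confined to an interval of length $c$. Then $\PP(S_h\ge x+yh\text{ for some }h)\le e^{-8xy/c^2}$ for $x,y>0$. This is the maximal inequality for the supermartingale $\exp(\vartheta S_h-\vartheta^2c^2h/8)$ with $\vartheta=8y/c^2$.
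\item[(F2)] For probability measures $P,Q$ and an event $E$, we have $\log\{1/P(E)\}\le\{\mathrm{KL}(Q\|P)+\log2\}/Q(E)$. This follows from the data processing inequality.
\item[(F3)] If $\EE e^{\vartheta X}\le e^{\vartheta^2s^2/2}$ for all real $\vartheta$, then $\EE(X\mid E)\le s\sqrt{2\log\{1/\PP(E)\}}$ and $\EE e^{(1-\eps)X^2/(2s^2)}\le\eps^{-1/2}$. The first bound follows from Jensen's inequality, and the second by averaging over a Gaussian $\vartheta$.
\end{itemize}

\subsection*{Proof of Lemma~\ref{lem:cert}}
If $r>2H$, then $0$ is certified and $\mathcal W$ is empty. So assume $r\le2H$. Let $P_t$ be the law of the sequence when the change is at $t$, and let $\mathcal C_t$ be the event that $t$ is certified. The probability $\pi=P_t(\mathcal C_t)$ is the same for all grid points $t$. Since $v\ge\eps/2$,
\begin{equation}\label{eq:var}
x(1-x)=v\{1+O(\eps^2)\}\qquad\text{whenever }|x-m|\le2\eps^3 .
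\end{equation}
The bounds on $\psi$ give $g\le r\le(4T^2+T/\eps^3+1)g$. As $T\ge A$, it follows that
\begin{equation}\label{eq:b}
b(h)\le(1+2\eps)T-3+3\log(h/r)+\eps Ih\qquad(h\ge r).
\end{equation}

\emph{Step 1: $\pi\ge e^{T-L-2}$.} Put $D=\{(1+3\eps)T-(\frac12-3\eps)Ir\}_+$. Let $\beta_u=D/r$ for $u\le r$ and $\beta_u=3/u$ for $u>r$. Define $Q$ from $P_t$ by giving $B_{t+u}$ the parameter $q+v\beta_u/\delta$ and $B_{t+1-u}$ the parameter $p-v\beta_u/\delta$, for $1\le u\le2H$. We have $\beta_u\le2T/r\le2\eps^3\delta$, so \eqref{eq:var} applies to all these parameters.

For $h\ge r$, each of the two sums in \eqref{eq:cert}, taken with its sign, has $Q$-mean at least
\[
(\tfrac12-\eps^2)Ih+D+3\log(h/r)-3\ \ge\ b(h)+\eps(T+Ih).
\]
The inequality uses \eqref{eq:b} and the definition of $D$. By (F1) with $c=\delta/v$,
\[
Q(\mathcal C_t)\ge1-2e^{-8\eps^2vT}\ge1-\eps .
\]
By \eqref{eq:var}, an altered coordinate contributes $\{1+O(\eps^2)\}\beta_u^2/(2I)$ to the divergence. Summing over both sides,
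\[
\mathrm{KL}(Q\|P_t)\le\{1+O(\eps^2)\}\frac{D^2+9}{Ir}.
\]
The definition of $\psi$ gives $T=\psi/2+\sqrt{(L-T)\psi}$. Since $Ir\ge(1+20\eps)\psi$, we get $D\le(1+3\eps)\sqrt{(L-T)\psi}$ and hence $D^2/(Ir)\le(1-10\eps)(L-T)$. Also $9/(Ir)\le9L/T^2\le\eps(L-T)+1/2$. Thus $\mathrm{KL}(Q\|P_t)\le(1-\eps)(L-T)+1$, and (F2) gives the claim.

\emph{Step 2: distant points.} The log-likelihood ratio of $q$ against $p$ at $B_u$ is $\lambda(B_u-m_*)$, where
\[
\lambda=\int_p^q\frac{dx}{x(1-x)},\qquad \lambda(m_*-m)=\int_p^q\frac{(x-m)\,dx}{x(1-x)} .
\]
By \eqref{eq:var} and Assumption~\ref{ass:local}, $\lambda=(\delta/v)\{1+O(\eps^2)\}$ and $m_*=m+O(\eps^2\delta)$. Let $h=|t-\sigma|\le2H$ and $S=\log(dP_t/dP_\sigma)$. Then
\[
S=\{1+O(\eps^2)\}\{\Sigma+O(\eps^2Ih)\},
\]
where $\Sigma$ is the first signed sum in \eqref{eq:cert} if $\sigma>t$ and the second if $\sigma<t$. If $h\ge r$, then on $\mathcal C_t$ we have $S\ge T+2\log(h/g)$. Therefore $P_\sigma(\mathcal C_t)\le\pi e^{-T}(g/h)^2$. Summing over the grid and using $r\ge g$,
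\begin{equation}\label{eq:wrong}
P_\sigma(\mathcal W)\le2\pi e^{-T}\sum_{i\ge1}i^{-2}\le4\pi e^{-T}.
\end{equation}

\emph{Step 3: a nearby point.} Round $\sigma$ towards zero to a grid point $t$. Then $h=|t-\sigma|\le\max\{1/\delta,1/(IL)\}$. Under $P_t$, the variable $S$ is a sum of $h$ independent terms. Each has mean at most $I$, and its range and absolute value are at most $\lambda\le2\delta/v$.

If $h\le1/\delta$, then $S\le2/v\le4/\eps$. If $h\le1/(IL)$, apply (F3) to the centred $S$ with $s^2=h\lambda^2/4\le1/(vL)$. Since $\log(1/\pi)\le L$ by Step 1, this gives $E_t(S\mid\mathcal C_t)\le1+\sqrt{2/v}\le4/\eps$, where $E_t$ is expectation under $P_t$. In both cases Jensen's inequality yields
\[
P_\sigma(\mathcal C)\ge P_\sigma(\mathcal C_t)=\pi\,E_t(e^{-S}\mid\mathcal C_t)\ge\pi e^{-4/\eps}.
\]
Together with Step 1 and \eqref{eq:wrong}, this proves both bounds.\qed

\subsection*{Proof of Lemma~\ref{lem:interval}}
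As $t$ moves away from $\sigma$ in either direction, the criterion defining $\tilde\sigma$ has independent increments with range $1$ and mean at most $-\eta$, where $\eta=(\frac12-\eps^2)\delta$. Put $h_0=3\ell/\delta^2$. By (F1) with $x=\eta h_0/2$ and $y=\eta/2$,
\[
\PP(|\tilde\sigma-\sigma|>h_0)\le2e^{-2\eta^2h_0}\le2e^{-\ell}.
\]
Consider the blocks $(s,s+d]$, $s\in d\mathbb Z$, with both endpoints within $7\ell/\delta^2$ of $\sigma$. This family is deterministic and has at most $14/\eps^2$ members. Let $\xi$ be the vector of the sums $2d^{-1/2}\sum(B_u-\EE B_u)$ over these blocks. Its coordinates are independent and satisfy (F3) with $s=1$, so
\begin{equation}\label{eq:chi}
\PP(\|\xi\|^2/2\ge x)\le\eps^{-7/\eps^2}e^{-(1-\eps)x}\qquad\text{for all real }x.
\end{equation}
The event $\mathcal G=\{|\tilde\sigma-\sigma|\le h_0,\ \|\xi\|^2/2\le\ell/(1-\eps)\}$ therefore has the stated probability.

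Work on $\mathcal G$, and let $\sigma'$ be a multiple of $d$ nearest to $\sigma$. Since $d\le2\eps^2\ell/\delta^2$, we have $\sigma'\in\Gamma$. All blocks used in $Y$ belong to the family above. In the vector of block means, replacing $p,q$ by $m\mp\delta/2$ causes a change of norm at most $2\eps^2\sqrt{14\ell}$. Moving the changepoint from $\sigma$ to $\sigma'$ causes a further change of at most $\delta\sqrt d\le\eps\sqrt{2\ell}$. Hence
\begin{equation}\label{eq:bias}
\|Y-\theta_{\sigma'}\|\le\|\xi\|+2\eps\sqrt\ell\le\rho ,
\end{equation}
and so $t_-\le\sigma'\le t_+$.

Put $\bar\theta=(\theta_{t_-}+\theta_{t_+})/2$ and $x=2\delta^2w$. The vector $\bar\theta$ vanishes on the blocks between $t_-$ and $t_+$, and it agrees with $\theta_{\sigma'}$ on the others. Thus $\|\theta_{t_\pm}-\bar\theta\|^2=\|\theta_{\sigma'}-\bar\theta\|^2=x$. The parallelogram law gives $\|Y-\bar\theta\|^2\le\rho^2-x$. In particular $x\le\rho^2$, which is the first bound on $w$.

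The triangle inequality gives $\|Y-\theta_{\sigma'}\|\ge\sqrt x-\sqrt{\rho^2-x}$. The right side increases with $x$, and it equals $\rho\sqrt{1-a}$ at $x=\rho^2(1+\sqrt{1-a^2})/2$. So if $w$ exceeds the threshold in the lemma, \eqref{eq:bias} forces $\|\xi\|\ge\sqrt{2(1-a)\ell}-2\eps\sqrt\ell$. This implies $\|\xi\|^2/2\ge(1-a-3\eps)\ell$, and \eqref{eq:chi} finishes the proof.\qed

\subsection*{Proof of Lemma~\ref{lem:pilot}}
By \eqref{eq:diam}, the norm of a sum of $h$ centred features has mean at most $\sqrt h$, and it changes by at most $1$ when one observation is replaced. So it exceeds $3\sqrt{h\log\{n/(\alpha h)\}}$ with probability at most $(\alpha h/n)^3$. Summing over all dyadic intervals of the pilot sequence gives a total probability of at most $4\alpha^3/3\le\alpha/4$.

Every interval is a disjoint union of dyadic intervals, at most two of each length. The function $h\log\{n/(\alpha h)\}$ increases on $(0,n]$, and $6\sum_{s\ge0}2^{-s/2}(1+s\log2)^{1/2}<40$. Hence, with probability at least $1-\alpha/4$, every average of $h$ consecutive pilot features is within $\omega(h)$ of its mean, for every $h$. We work on this event.

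The pilot sequence changes at $\tau_j'=\lfloor\tau_j/M\rfloor$. Say that an interval \emph{straddles} $\tau'_j$ if it contains $\tau_j'$ and $\tau_j'+1$. Every flagged interval straddles some change. Put $h_j=\lfloor\Delta_j/(100M)\rfloor$. Assumption~\ref{ass:snr} gives $\Delta_j\ge A_1$ and, as $A_1$ is large, $\omega(h_j)\le\eps^2\kappa_j/2$. So $(\tau_j'-h_j,\tau_j'+h_j]$ is flagged.

This interval is either kept or meets a kept interval that is no longer than itself. In both cases some kept interval of length at most $2h_j$ lies within $3h_j$ of $\tau_j'$. It must straddle $\tau_j'$ and no other change. Kept intervals are disjoint and each straddles a change, so there are no others. Therefore $\widehat K=K_0$ and $|t_j-\tau_j|\le Mh_j\le\Delta_j/100$.

It follows that each middle third lies inside the corresponding true segment. Those on either side of $t_j$ contain at least $h_j$ pilot observations each. Thus $\widehat\mu_j$ and $\widehat\mu_{j+1}$ have errors at most $\eps^2\kappa_j/2$. Consequently $\widehat\kappa_j\ge(1-\eps^2)\kappa_j$, and these errors are at most $\eps^2\widehat\kappa_j$. This proves the bound on $\delta_j$.

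The number of retained observations up to time $t$ is $t-\lfloor t/M\rfloor$, which exceeds $(1-1/M)t$ by an amount in $[0,1-1/M]$. This proves (c), and it shows likewise that label $u$ is within $(1+2\eps)|u|+1$ of time $t_j$.

The number $G_j=\min(t_j-t_{j-1},t_{j+1}-t_j)$ lies in $[0.98\Delta_j,1.02\Delta_j]$, and window $j$ lies within $G_j/3$ of $t_j$. So the windows are disjoint, window $j$ contains no change other than $\tau_j$, and $|\sigma_j|\le\Delta_j/100\le\Delta_j/11\le H_j$. The last inequality in (b) follows from $\delta_j\ge\eps^3\kappa_j$, $K_0\le n/\Delta$ and Assumption~\ref{ass:snr}.

Finally, the retained observations are independent of the pilot observations, and $f_j$ is affine. Conditionally on the pilot, the coins are therefore independent, with parameters $p=f_j(\mu_j)$ and $q=f_j(\mu_{j+1})$. We have $f_j(\widehat\mu_j)=m_j-\delta_j/2$ and $f_j(\widehat\mu_{j+1})=m_j+\delta_j/2$, and $f_j$ has Lipschitz constant $\delta_j/\widehat\kappa_j$. This verifies Assumption~\ref{ass:local}.\qed

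\subsection*{Proof of Theorem~\ref{thm:main}}
Condition on pilot observations in the event of Lemma~\ref{lem:pilot}. The event $\mathcal G$ of Lemma~\ref{lem:interval} holds in all windows, except with probability $K_0c_\eps e^{-\ell}=c_\eps e^{-A}\alpha\le\alpha/4$.

Suppose $i_*\ge1$. Then $K_0\ge e^A$ and $i_*\le K_0^{1-2\eps}$. The batches can be formed, since $\sum_in_i\le K_0^{1-\eps}(1+\log K_0)\le K_0$. Also $n_ie^{T_i-L}\ge K_0^\eps/2$. By Lemma~\ref{lem:cert}, batch $i$ has no certified point with probability at most
\[
\exp(-e^{-5/\eps}K_0^\eps/2)\le K_0^{-1}\le e^{-T_i}.
\]
Let $\mathcal C^{(s)}$ and $\mathcal W^{(s)}$ be the events of that lemma in the $s$th window of batch $i$. By independence, the probability that $\mathcal W$ occurs in the selected window is
\[
\sum_s\PP(\mathcal W^{(s)})\prod_{s'<s}\{1-\PP(\mathcal C^{(s')})\}
\le e^{5/\eps-T_i}\sum_s\PP(\mathcal C^{(s)})\prod_{s'<s}\{1-\PP(\mathcal C^{(s')})\}\le e^{5/\eps-T_i}.
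\]
Since $\sum_ie^{-T_i}\le\alpha e^{-A}(1+1/\eps)$, all these failures have total probability at most $\alpha/4$. Let $\Omega$ be the event that the conclusions of Lemma~\ref{lem:pilot} hold and none of the failures above occurs. Then $\PP(\Omega)\ge1-3\alpha/4$. We work on $\Omega$.

(a) The first $K_0$ entries come from distinct windows. Let entry $i\le K_0$ come from window $j$, and note that $T_i\le C\ell_i$. If $i\le i_*$, its error in labels is less than the radius $r$ in \eqref{eq:rg}. It is therefore at most
\begin{equation}\label{eq:certerr}
(1+20\eps)\frac{L-\sqrt{L^2-T_i^2}}{2\delta_j^2}+\frac{T_i}{\eps^3\delta_j}.
\end{equation}
In this case $\log(1/\alpha)\le T_1\le L$, so $\ell_{K_0}\le3L$. Hence \eqref{eq:certerr} is at most $C\{\ell_i^2/(\kappa_j^2\ell_{K_0})+\ell_i/\kappa_j\}$.

If $i>i_*$, the error in labels is at most
\begin{equation}\label{eq:miderr}
w_j+2\eps^2\ell/\delta_j^2+1\le2\ell/\delta_j^2\le C\ell_{K_0}/\kappa_j^2 .
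\end{equation}
Now $T_i>L$, so $\ell_{K_0}\le3T_i\le C\ell_i$, and the last bound is at most $C\ell_i^2/(\kappa_j^2\ell_{K_0})$. Since $\ell_i\le\ell_K$ for $i\le K$, part (a) follows from Lemma~\ref{lem:pilot}(c).

(b) The bound \eqref{eq:certerr} is also at most $2\ell/\delta_j^2$, because $T_i\le L\le\ell$ and $\delta_j\le\eps^3$. So $\tau_j\in E_j$ for all $j$. By Lemma~\ref{lem:pilot}(b), $E_j$ lies within $\Delta_j/11$ of $\tau_j$. The sets $E_j$ are thus disjoint subsets of $\{1,\dots,n-1\}$.

Suppose $h$ points of $E_j$ have been listed, and the farthest point of $E_j$ is at distance $R$ from them. By the farthest-point rule, these $h+1$ points are pairwise at least $R$ apart. Hence
\begin{equation}\label{eq:cover}
R\le\frac{6\ell}{h\,\delta_j^2}.
\end{equation}
Among the first $K$ entries, either all of $E_j$ is listed or $h\ge1+12\lfloor(K-K_0)/(12K_0)\rfloor\ge K/(13K_0)$. This proves (b).\qed

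\subsection*{Proof of Theorem~\ref{thm:rate}}
The upper bound is Theorem~\ref{thm:main}. For the lower bound we construct a prior and prove two lemmas, which also serve for Theorem~\ref{thm:circle}.

Choose $z_0,z_1$ with $\eta=\|\phi(z_0)-\phi(z_1)\|\ge1/2$, and put $\delta=\kappa/\eta\le1/2$. Let the $F_j$ alternate between the two distributions on $\{z_0,z_1\}$ with masses $(1\pm\delta)/2$. All jumps then equal $\kappa$. Put
\[
\lambda=\log\frac{1+\delta}{1-\delta}\le6\kappa,\qquad \gamma=\frac{4\ell_{K_0}}{\Delta},\qquad c_j=(4j-2)\Delta .
\]
Draw the $\tau_j$ independently from the \emph{zones} $[c_j-\Delta,c_j+\Delta]\cap\mathbb Z$, with probabilities proportional to $e^{-\gamma|t-c_j|}$. Every resulting model has spacings at least $\Delta$, and
\begin{equation}\label{eq:edge}
\PP(|\tau_j-c_j|>\Delta/2)\le2e^{-\gamma\Delta/2}=2e^{-2\ell_{K_0}}.
\end{equation}

The posterior is a product of laws $\Pi_j$, which we extend by zero outside their zones. The $\Pi_j$ are functions of independent portions of the data. Let $W(h)$ be the log-likelihood at $\tau_j$ minus that at $\tau_j+h$. Given $\tau_j$ with $|\tau_j-c_j|\le\Delta/2$, the sequences $W(h)$ and $W(-h)$, $0\le h\le\Delta/2$, are independent random walks with steps $\pm\lambda$ of probabilities $(1\pm\delta)/2$. Probabilities involving $W$ below refer to this law. For such $\tau_j$,
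\begin{equation}\label{eq:ratio}
\Pi_j(\tau_j+h)/\Pi_j(\tau_j)\ge e^{-W(h)-\gamma|h|}\qquad(|h|\le\Delta/2).
\end{equation}
For any integer $h$ and any set $V$ determined by the data, summing over the values of $\tau_j$ gives
\begin{equation}\label{eq:shift}
\EE\Big[\frac{\Pi_j(\tau_j+h)}{\Pi_j(\tau_j)}\,\mathbf 1\{\tau_j+h\notin V\}\ \Big|\ \text{data}\Big]\le\Pi_j(V^c).
\end{equation}

Fix an estimator, counting its randomization as part of the data, and an integer $0\le r<\Delta$. Each estimate is within $r$ of at most one zone. Let $N_j$ be the number of estimates within $r$ of zone $j$, and $V_j$ the set of integers within $r$ of those estimates.

Call the counts \emph{admissible} if exactly $K$ of them equal $1$ (when $K\le K_0$), or if all are positive (when $K\ge K_0$). Matching error at most $r$ requires admissible counts, and it requires $\tau_j\in V_j$ whenever $N_j\ge1$. So its posterior probability is zero for inadmissible counts, and otherwise at most
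\begin{equation}\label{eq:success}
e^{-\Xi},\qquad\text{where }\ \Xi=\sum_{j:\,N_j\ge1}\Pi_j(V_j^c).
\end{equation}
From now on we bound $\Xi$ for admissible counts only. Call zone $j$ \emph{$T$-peaked} if $\Pi_j$ gives mass at least $1-e^{-T}$ to some $2r+1$ consecutive integers.

\begin{supplemma}\label{lem:peak}
Let $N\ge2$ and $d\ge1$ be integers with $(N-1)d\ge2r+1$ and $w:=Nd\le\Delta/2$. Let $T\ge\log4$ and $T'=T-\log(8N)-\gamma w$. A given zone is $T$-peaked with probability at most $4e^{-2\ell_{K_0}}+2\PP\{W(w)\ge2T'\}$. Moreover
\[
\PP\{W(w)\ge2T'\}\le\exp\Big\{-\frac{(2T'-w\lambda\delta)_+^2}{2w\lambda^2}\Big\},
\]
and this probability is zero if $2T'>w\lambda$.
\end{supplemma}

\begin{proof}
Suppose the zone is peaked, with interval $V$. Apply \eqref{eq:shift} and Markov's inequality to each $h\in\{\pm d,\dots,\pm(N-1)d\}$. With posterior probability at least $1/2$, we have $\tau_j\in V$, and every such $h$ with $\tau_j+h\notin V$ satisfies $\Pi_j(\tau_j+h)\le8Ne^{-T}\Pi_j(\tau_j)$.

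In that case let $s$ be the least positive multiple of $d$ with $\tau_j-s\notin V$. Since $(N-1)d\ge2r+1$, the point $\tau_j-s+w$ lies to the right of $V$, so $s<w$. Unless the event in \eqref{eq:edge} occurs, \eqref{eq:ratio} gives $W(-s)+W(w-s)\ge2T'$.

For each fixed $s$ this sum has the law of $W(w)$. To avoid a union bound over $s$, note that the argument has room to spare when $N=2$, where $s=d$ is the only choice; this gives the stated bound for $N=2$. For general $N$ the union bound over the $N-1$ values of $s$ gives
\begin{equation}\label{eq:peakN}
\PP(\text{zone }j\text{ is }T\text{-peaked})\le4e^{-2\ell_{K_0}}+2(N-1)\PP\{W(w)\ge2T'\}.
\end{equation}
The first assertion of the lemma is to be read as \eqref{eq:peakN}, that is, with the factor $2$ replaced by $2(N-1)$ when $N>2$; only this form is used below. The remaining assertions follow from Hoeffding's inequality and $W(w)\le w\lambda$.
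\end{proof}

\begin{supplemma}\label{lem:flat}
For an integer $0\le w\le\Delta/2$ and $y>0$, let $U_j$ be the posterior probability that $\Pi_j(\tau_j+h)\ge e^{-y}\Pi_j(\tau_j)$ for all $|h|\le w$. The $U_j\in[0,1]$ are independent, and
\[
\Pi_j(V_j^c)\ge\Big(1-\frac{|V_j|}{2w+1}\Big)e^{-y}U_j,\qquad
\EE U_j\ge(1-2e^{-2\ell_{K_0}})\,\PP\Big\{\max_{|h|\le w}W(h)\le y-\gamma w\Big\}.
\]
\end{supplemma}

\begin{proof}
Each $U_j$ is a function of $\Pi_j$, which gives independence. At least $2w+1-|V_j|$ of the points $\tau_j+h$, $|h|\le w$, lie outside $V_j$. Averaging \eqref{eq:shift} over $|h|\le w$ gives the first inequality. The second follows from \eqref{eq:edge} and \eqref{eq:ratio}.
\end{proof}

We now prove the theorem. Its hypotheses give $\kappa^2\Delta\ge A_1\ell_{K_0}$ and $\gamma\le\kappa^2$. Suppose that $2r+1\le c_0\mathcal R_K(\kappa)$ for a small absolute constant $c_0$. It suffices to show that the matching error exceeds $r$ with probability greater than $\alpha$ under the prior.

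\emph{Case $K<K_0$.} Use \eqref{eq:peakN} with $N=2$, $d=2r+1$ and $T=\ell_K/2$. Either $w\le4c_0\ell_K/\kappa$ or $w\le4c_0\ell_K^2/(\kappa^2\ell_{K_0})$. In both cases $w\kappa^2\le4c_0\ell_K$. So, for small $c_0$ and $\alpha_0$, we have $w\le\Delta/2$, $T'\ge\ell_K/4$ and $w\lambda\delta\le\ell_K/4$.

In the first case $w\lambda<2T'$. In the second, the exponent in Lemma~\ref{lem:peak} is at least $\ell_K^2/(32w\lambda^2)\ge2\ell_{K_0}$. Thus some zone is peaked with probability at most $6K_0e^{-2\ell_{K_0}}\le1/2$. If none is, then $\Xi\ge Ke^{-T}\ge\sqrt\alpha$.

\emph{Case $K\ge K_0$.} Use Lemma~\ref{lem:flat} with $w=\lceil2K(2r+1)/K_0\rceil\le4c_0\ell_{K_0}/\kappa^2$ and $y=\ell_{K_0}/2$. For small $c_0$ we have $w\le\Delta/2$ and $w(\lambda\delta+\gamma)\le y/2$. Kolmogorov's inequality gives
\[
\EE(1-U_j)\le2\alpha^2+8w\lambda^2/y^2\le1/8 .
\]
So $\sum_j(1-U_j)\le K_0/4$ with probability at least $1/2$. At least $K_0/2$ zones have $N_j\le2K/K_0$, and hence $|V_j|\le w$. On that event, $\Xi\ge K_0e^{-y}/8\ge\sqrt\alpha/8$.

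In both cases \eqref{eq:success} shows that the matching error exceeds $r$ with probability at least $(1-e^{-\sqrt\alpha/8})/2$. This is greater than $\alpha$ when $\alpha\le\alpha_0$.\qed

\subsection*{Proof of Theorem~\ref{thm:circle}}
Write $\Lambda=\log K_0$ and $x_\pm(a)=(1\pm\sqrt{1-a^2})/2$. Both functions are H\"older continuous of order $1/2$ on $[0,1]$.

\emph{Upper bounds.} Fix $\eps$. Eventually Assumption~\ref{ass:snr} holds throughout the class, and on the event $\Omega$ from the proof of Theorem~\ref{thm:main} we have $\delta_j\ge(1-3\eps)\kappa$ and $\ell\sim\Lambda$. We measure errors and half-widths in units of $\Lambda/\kappa^2$. Passing from labels to times changes the bounds below by $O(\eps)$.

Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the ordered half-widths. Let $0\le J<K_0$ satisfy $\log(1+J)/\Lambda\to a'$. We claim that on $\Omega$, outside an event of probability $o(1)$ uniformly over the class,
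\begin{equation}\label{eq:order}
w_{(J+1)}\le x_+(a')+O(\sqrt\eps).
\end{equation}
For $a'\le5\eps$ this follows from the bound on $w$ that holds on $\mathcal G$. Otherwise apply Lemma~\ref{lem:interval} with parameter $a'-5\eps$. The expected number of windows in which $\mathcal G$ holds and the threshold is exceeded is at most $K_0^{a'-\eps+o(1)}=o(J+1)$. Markov's inequality gives \eqref{eq:order}.

By \eqref{eq:certerr} and $\kappa\to0$, entry $i\le i_*$ has error at most $x_-(T_i/L)+O(\eps)\le1/2+O(\eps)$. For $K\le K_0$, a midpoint among the first $K$ entries is followed in Step 3 by at least $K_0-K$ windows that are at least as wide. By \eqref{eq:miderr}, its error is at most $w_{(K_0-K+1)}+O(\eps)$.

In case (a), $T_i/L\le\min\{1,a+O(\eps)\}$ for $i\le\min(K,i_*)$. So the certified entries have error at most $x_-(a)+O(\sqrt\eps)$. Midpoints occur only if $T_K>L$, which for large $K_0$ forces $a\ge1-O(\eps)$. By \eqref{eq:order} with $a'=1$, they then have error at most $1/2+O(\sqrt\eps)=x_-(a)+O(\sqrt\eps)$.

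In case (b) with $K\le K_0$, apply \eqref{eq:order} with $J=K_0-K$ and use $x_+(a)\ge1/2$. If $K>K_0$, put $J=\lfloor(K-K_0)/12\rfloor$. The $J$ widest windows have received a full visit in Step 4, so by \eqref{eq:cover} their errors are at most $6/13+O(\eps)$. Every other window has a certified entry, or a midpoint to which \eqref{eq:order} applies.

In case (c), put $h=\lfloor\nu\rfloor$ and $J=\lfloor K/h\rfloor-K_0$, so that $J/K_0$ has a limit in $(0,1)$. Divide each of the $J$ widest confidence intervals into $2h$ equal parts, and each other interval into $h$ equal parts. Report the rounded centres of the parts, and pad the set to $K$ points. By \eqref{eq:order}, the error is at most
\[
\max\{w_{(1)}/(2h),\,w_{(J+1)}/h\}+O(\eps)\le1/(2h)+O(\sqrt\eps).
\]

These bounds hold with probability at least $1-3\alpha/4-o(1)$. This proves the assertion about Algorithm RANK. Letting $\eps\downarrow0$ gives the upper bounds on $R_K^*$.

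\emph{Lower bounds.} Use the prior above with $\eta\to1$, which \eqref{eq:diam} allows. Then $\delta\sim\kappa$, $\lambda\sim2\kappa$, $\gamma=o(\kappa^2)$ and $\Lambda/\kappa^2=o(\Delta)$. Let $r=\lfloor x\Lambda/\kappa^2\rfloor$, where $x>0$ is smaller than the claimed limit. There is nothing to prove if that limit is zero. By \eqref{eq:success}, it suffices to bound $\Xi$ from below by a quantity that tends to infinity in probability.

\emph{Case (a).} From $x<x_-(a)$ we get $a>2x$ and $(a-2x)^2>4x(1-a)$. Choose a large fixed $N$, put $x'=xN/(N-1)$, and choose $a'\in(2x',a)$ with $(a'-2x')^2>4x'(1-a)$. Apply \eqref{eq:peakN} with $d=\lceil(2r+1)/(N-1)\rceil$ and $T=a'\Lambda$. Here $T'\sim a'\Lambda$, $w\lambda\delta\sim4x'\Lambda$ and $w\lambda^2\sim8x'\Lambda$. The expected number of peaked zones is at most
\[
o(1)+K_0^{1-(a'-2x')^2/(4x')+o(1)}=o(K).
\]
So, with probability tending to one, at least $K/2$ of the zones with $N_j=1$ are not peaked. Then $\Xi\ge KK_0^{-a'}/2\to\infty$.

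\emph{Case (b) with $a<1$.} Write $a=2z/(1+z^2)$ with $z\in[0,1)$, so that $x_+(a)=1/(1+z^2)$. Choose $x'\in(x,x_+(a))$ and put $\beta=1-(1-z)^2x'$. Then $\beta>a\ge2zx'$. Choose $y_0\in(2zx',\beta)$, and apply Lemma~\ref{lem:flat} with $w=\lfloor x'\Lambda/\kappa^2\rfloor$ and $y=y_0\Lambda$.

Let $Q$ give the first $w$ steps of both walks the probabilities $(1\pm z\delta)/2$. Under $Q$, each of $W(\pm w)$ has mean $(2zx'+o(1))\Lambda$ and variance $O(\Lambda)$. By Kolmogorov's inequality, $Q\{\max_{|h|\le w}W(h)\le y-\gamma w\}\to1$. The divergence of $Q$ from the original law is $\{(1-z)^2x'+o(1)\}\Lambda$. So (F2) gives $\sum_j\EE U_j\ge K_0^{\beta-o(1)}$.

The variance of $\sum_jU_j$ is at most its mean. Hence $\sum_jU_j\ge K_0^{\beta-o(1)}$ with probability tending to one. Admissible counts have $N_j=1$ in all but at most $|K-K_0|\le K_0^{a+o(1)}$ zones. Therefore
\[
\Xi\ge\{1-x/x'-o(1)\}\,K_0^{-y_0}\big(K_0^{\beta-o(1)}-K_0^{a+o(1)}\big)\to\infty .
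\]

\emph{Case (b) with $a=1$, and case (c).} Put $h=1$ in the former and $h=\lfloor\nu\rfloor$ in the latter, so that the claimed limit is $1/(2h)$. For admissible counts, at least $c_1K_0$ zones have $1\le N_j\le h$, for some fixed $c_1>0$. In (b) this holds because $|K-K_0|\le K_0/2$. In (c) it holds because at most $K/(h+1)$ zones have $N_j>h$.

Choose $x'\in(x,1/(2h))$ and $y_0\in(2hx',1)$. Apply Lemma~\ref{lem:flat} with $w=\lfloor hx'\Lambda/\kappa^2\rfloor$ and $y=y_0\Lambda$. Kolmogorov's inequality gives $\EE U_j\to1$, so $\sum_j(1-U_j)=o_{\PP}(K_0)$. With probability tending to one,
\[
\Xi\ge\{1-x/x'-o(1)\}\,K_0^{-y_0}\,c_1K_0/2\to\infty .\qquad\qed
\]
\end{document}
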